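\documentclass[12pt,draftclsnofoot,onecolumn,journal,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\bm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{P_{\mathrm{e}}}

\title{Haplotype Assembly:\\ A Short Proof of Exact Recovery\\ by Spectral Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives an elementary proof of the recovery theorems of Si, Vikalo, and Vishwanath for haplotype assembly. In their model, the haplotype is a uniformly random string of $n$ signs, and each read covers two uniformly chosen sites, each misread independently with probability $p$. Reliable recovery requires $\Omega(n)$ reads, and $n\ln n$ reads suffice when $p=0$. For fixed $0<p<1/2$ and every sufficiently large constant $\kappa$, depending on $p$, we prove that their spectral partitioning algorithm recovers the whole haplotype pair from $\lceil\kappa n\ln n\rceil$ reads with probability $1-O(1/n)$. The algorithm is left unchanged. The proof rests on one count of walks and one geometric series, and it uses no Davis--Kahan theorem, matrix concentration inequality, or leave-one-out argument. The constant is not optimized.
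\end{abstract}

\section{Introduction}

The two chromosomes of a homologous pair disagree at a sparse set of sites, called single nucleotide polymorphisms (SNPs). The variants that one chromosome carries at these sites form its haplotype. A sequencer returns short reads without saying which chromosome each came from, so a read covering two SNP sites tells us only, up to reading errors, whether two variants lie on the same chromosome. Haplotype assembly is the task of combining many such comparisons. Si, Vikalo, and Vishwanath \cite{SVV} asked how many reads are needed for $n$ sites when every read covers a uniformly random pair. Their main theorem states that $\Omega(n)$ noisy reads are necessary, and that with $\Theta(n\ln n)$ reads the haplotype is recovered by \emph{spectral partitioning}, which outputs the signs of the second eigenvector of a majority-vote matrix.

The difficulty is to get every sign right. The analysis in \cite{SVV} imports a Euclidean perturbation bound from \cite{TM} and concludes that the fraction of wrong signs vanishes. Exact recovery is left to a remark, which modifies the algorithm along the lines of \cite{McS}. For other decoders, exact recovery in closely related models was established in \cite{ABBS,CSG,KST}. In particular, \cite{ABBS} treats exhaustive maximum likelihood decoding by a union bound over cuts, and also analyzes a semidefinite relaxation. Those arguments do not apply to the eigenvector named in the theorem. Exact recovery by that eigenvector at logarithmic degree was proved by Abbe, Fan, Wang, and Zhong \cite{AFWZ}, who obtained the sharp threshold for the stochastic block model with two equal blocks; see also \cite{Lei,CCFM}. Their method combines a spectral norm theorem for sparse random matrices, a row concentration inequality, and the Davis--Kahan theorem applied to $n$ leave-one-out matrices.

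We instead expand the eigenvector in a Neumann series, as in Erd\H{o}s, Knowles, Yau, and Yin \cite{EKYY} and Eldridge, Belkin, and Wang \cite{EBW}. The block model theorem of \cite{EBW} needs degree at least $(\ln n)^{2+\epsilon}$, which here would cost more than $n\ln^2 n$ reads. Chen, Cheng, and Fan \cite{CCF} reach the logarithmic scale with this expansion, but for non-symmetric noise with all entries independent. From \cite{CCF} we take the idea of estimating the $k$th power of the noise by a moment of order about $(\ln n)/k$, and our count of walks is a crude form of that of F\"uredi and Koml\'os \cite{FK}. The contribution of this paper lies in two simplifications. First, one short count handles symmetric noise at logarithmic degree, and it yields both the entrywise bounds and the spectral norm bound. Second, averaging the eigenvalue equation identifies the second eigenvector directly, so no eigenvector perturbation theorem is needed.

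The paper proceeds as follows. Section~II sets up the model. Section~III treats error-free reads. Section~IV proves the main theorem, for a fixed error probability $0<p<1/2$ and a sufficiently large constant in front of $n\ln n$. Section~V concludes, and the Appendix contains the count of walks.

\section{Problem Formulation}

We use the model of \cite{SVV}. The haplotype $\bm{h}\in\{\pm1\}^n$ and the membership vector $\bm{c}\in\{\pm1\}^m$ are independent, uniformly distributed column vectors, and $\bm{S}=\bm{c}\bm{h}^T$. The $m$ reads are generated as follows:
\begin{enumerate}
\item Independently of everything else, read $i$ selects a uniformly random pair of distinct sites in $\{1,\ldots,n\}$.
\item At each selected site $j$, it reports $r_{ij}=c_ih_j$, except that the sign is flipped with probability $p$. The flips are independent.
\item The other entries of row $i$ are erased.
\end{enumerate}
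The decoder sees the resulting matrix $\bm{R}$. Negating both $\bm{h}$ and $\bm{c}$ leaves $\bm{R}$ unchanged, so recovering the haplotype means finding the pair $\{\bm{h},-\bm{h}\}$. The error probability $\Pe$ is $\Pr\{\hat{\bm{S}}\neq\bm{S}\}$ in the error-free case, and $\Pr\{\hat{\bm{h}}\neq\pm\bm{h}\}$ in the erroneous case.

We write $\one$ for the all-one vector, $\|\cdot\|_\infty$ for the largest absolute entry of a vector, $\|\cdot\|$ for the spectral norm, and $\lambda_2(\cdot)$ for the second largest eigenvalue. Apart from the inequalities of Markov and Chebyshev, we use two textbook facts.
\begin{itemize}
\item \emph{Min-max principle} \cite{HJ}. Let $\bm{X},\bm{Y}$ be real symmetric matrices. Then $\lambda_2(\bm{X})$ is at most the maximum of $\bm{y}^T\bm{X}\bm{y}$ over the unit vectors of any hyperplane through the origin. Moreover, $\lambda_2(\bm{X})\geq\lambda_2(\bm{Y})$ if $\bm{X}-\bm{Y}$ is positive semidefinite, and $|\lambda_2(\bm{X})-\lambda_2(\bm{Y})|\leq\|\bm{X}-\bm{Y}\|$ always.
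\item \emph{Poisson splitting} \cite{MU}. Let $N$ be Poisson with integer mean $m\geq1$. If $N$ items receive i.i.d.\ types, then the numbers of items of the various types are independent Poisson variables. Also, $\Pr\{N=m\}\geq1/(e\sqrt m)$ by Stirling's formula.
\end{itemize}

\section{Error-free Case}

Let $G$ be the multigraph on the $n$ sites that has one edge for each read. Without errors, recovery depends only on whether $G$ is connected. The arguments of this section are standard; compare \cite{ER,ABBS}.

\begin{theorem}\label{thm:free}
Let $p=0$. Every decoder satisfies $m\geq(1-\Pe)n-1$, so reliable recovery of $\bm{S}$ requires $m=\Omega(n)$. If $m\geq n\ln n$, erasure decoding recovers $\bm{S}$ with $\Pe=O(1/n)$.
\end{theorem}

\subsection{Necessary Condition for Recovery}

The graph $G$ has $K\geq n-m$ components, counting isolated sites. Negating $\bm{h}$ on a component, together with $c_i$ for the reads in that component, preserves both the prior distribution and $\bm{R}$. Given $\bm{R}$, each possible haplotype is therefore one of $2^K$ equally likely ones. The conditional probability of guessing $\pm\bm{h}$ is thus at most
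\begin{equation}
2^{1-K}\leq\frac1K\leq\frac{n-K+1}{n}\leq\frac{m+1}{n},\label{eq:guess}
\end{equation}
where the middle step uses $(K-1)(n-K)\geq0$. Since $\bm{S}$ determines $\pm\bm{h}$, we get $1-\Pe\leq(m+1)/n$.

\subsection{Sufficient Condition for Recovery}

The erasure decoder of \cite{SVV} amounts to a search of $G$:
\begin{enumerate}
\item Put $\hat c_1=1$, and put $\hat h_j=r_{1j}$ at the two sites of read $1$.
\item While some unused read $i$ covers a decoded site $j$, put $\hat c_i=r_{ij}\hat h_j$, and put $\hat h_l=\hat c_ir_{il}$ at its other site $l$.
\item If all sites are decoded, output $\hat{\bm{c}}\hat{\bm{h}}^T$.
\end{enumerate}
By induction, $\hat c_i=c_1c_i$ and $\hat h_j=c_1h_j$. Hence the output is $\bm{S}$ whenever $G$ is connected.

A read leaves a given set of $k$ sites, meaning that exactly one of its sites is in the set, with probability at least $2k(n-k)/n^2$. Using $\binom nk\leq(en/k)^k$ and $m\geq n\ln n$, we obtain
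\begin{equation*}
\Pe\leq\sum_{1\leq k\leq n/2}\binom nk e^{-2mk(n-k)/n^2}
\leq\sum_{1\leq k\leq n/2}\left(\frac en\cdot\frac{n^{2k/n}}{k}\right)^k .
\end{equation*}
The function $n^{2k/n}/k$ is log-convex in $k$. Its values at $k=1$ and $k=n/2$ are $n^{2/n}\leq e^{2/e}$ and $2$. Since $e^{1+2/e}<6$, the sum is at most $\sum_{k\geq1}(6/n)^k=O(1/n)$. This proves Theorem~\ref{thm:free}.

\section{Erroneous Case}

We now turn to the main theorem.

\begin{theorem}\label{thm:main}
Fix $0<p<1/2$ and put $g=(1-2p)^2$. Every decoder satisfies
\begin{equation*}
m\geq\frac{(1-\Pe)n-1}{g},
\end{equation*}
so reliable recovery requires $m=\Omega(n)$. Conversely, fix any $\kappa\geq10^7g^{-4}(1-g)^{-2}$ and let $m=\lceil\kappa n\ln n\rceil$. Then spectral partitioning recovers $\pm\bm{h}$ exactly, with $\Pe=O(1/n)$. In particular, for every $\epsilon>0$ we have $\Pe\leq\epsilon$ for all large $n$.
\end{theorem}

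\subsection{Necessary Condition for Recovery}

The errors can be generated by marking each observed entry with probability $2p$ and replacing every marked entry by an independent fair sign. Reveal the marks and the replacement signs to the decoder. Let $G'$ be the graph formed by the reads with no mark; it has $gm$ edges on average.

Negate $\bm{h}$ on a component of $G'$, and negate $c_i$ for every read with an unmarked entry in that component. This preserves the prior distribution and everything the decoder sees. Hence \eqref{eq:guess} holds with $m$ replaced by the number of edges of $G'$. Taking expectations gives $1-\Pe\leq(gm+1)/n$.

\subsection{Sufficient Condition for Recovery}

Spectral partitioning \cite{SVV} consists of the following steps:
\begin{enumerate}
\item For distinct sites $u,v$, put $a_{uv}=1$ if the reads covering both sites report equal signs more often than unequal signs. Otherwise put $a_{uv}=0$, and put $a_{uu}=0$.
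\item Compute an eigenvector $\bm{x}$ of $\bm{A}=(a_{uv})$ for its second largest eigenvalue.
\item Output $\hat h_u=+1$ if $x_u<0$, and $\hat h_u=-1$ otherwise.
\end{enumerate}
We write $\bm{A}$ as a planted matrix plus noise, bound the powers of the noise, and then read off the signs of $\bm{x}$.

\subsubsection{Planted Model}

With a fixed number of reads, the entries of $\bm{A}$ are not independent. We therefore fix $\bm{h}$ and first let the number of reads be a Poisson variable $N$ with mean $m$. We return to exactly $m$ reads at the end.

A read covering $u$ and $v$ has $r_{iu}r_{iv}\neq h_uh_v$ with probability $\theta=2p(1-p)$. Classify the reads by their pair of sites and by this product. By Poisson splitting, the entries of $\bm{A}$ above the diagonal are independent Bernoulli variables. They have a common mean $\alpha$ when $h_u=h_v$, and a common mean $\beta$ when $h_u\neq h_v$. A pair is covered by $\mu=m/\binom n2=o(1)$ reads on average, and by two or more reads with probability $O(\mu^2)$. Hence
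\begin{equation*}
\alpha=(1-\theta)\mu+O(\mu^2),\qquad\beta=\theta\mu+O(\mu^2).
\end{equation*}
Define
\begin{equation}
d=\frac{n(\alpha+\beta)}{2}=(\kappa+o(1))\ln n,\qquad
\gamma=\frac{\alpha-\beta}{\alpha+\beta}=g+o(1),\label{eq:param}
\end{equation}
where we used $1-2\theta=g$. For large $n$ we have $0<\gamma<1$, and every entry of $\bm{A}$ has mean at most $2d/n$. Comparing entries shows that
\begin{equation}
\frac{\bm{A}+\alpha\bm{I}}{d}=\bm{B}+\bm{W},\qquad
\bm{B}=\frac{\one\one^T+\gamma\bm{h}\bm{h}^T}{n},\qquad
\bm{W}=\frac{\bm{A}-\E\bm{A}}{d}.\label{eq:split}
\end{equation}
Thus $\bm{x}$ is also an eigenvector of $\bm{B}+\bm{W}$ for its second largest eigenvalue.

\subsubsection{Powers of the Noise Matrix}

All that we need about the noise is the following lemma, whose proof is in the Appendix.

\begin{lemma}\label{lem:walk}
Let $n\geq2$, $\ell=\lceil\log_2n\rceil$, $0<\delta\leq1$, and $d\geq2^{13}\ell/\delta^2$, and fix $\bm{h}\in\{\pm1\}^n$. Let $\bm{A}$ be a symmetric $n\times n$ matrix with zero diagonal, whose entries above the diagonal are independent Bernoulli variables with means at most $2d/n$. Then, with probability at least $1-2\ell/n^2$, the matrix $\bm{W}=(\bm{A}-\E\bm{A})/d$ satisfies
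\begin{equation}
\|\bm{W}\|\leq\delta,\qquad
\|\bm{W}^k\one\|_\infty\leq\delta^k,\qquad
\|\bm{W}^k\bm{h}\|_\infty\leq\delta^k\qquad\text{for all }k\geq1.\label{eq:good}
\end{equation}
\end{lemma}

\subsubsection{Signs of the Second Eigenvector}

The next step is deterministic.

\begin{lemma}\label{lem:sign}
Let $0<\gamma<1$ and $\delta=\gamma^2(1-\gamma)/25$. Let $\bm{h}\in\{\pm1\}^n$ satisfy $|\one^T\bm{h}|\leq\delta n$, let $\bm{B}$ be as in \eqref{eq:split}, and let $\bm{W}$ be a symmetric matrix satisfying \eqref{eq:good}. Then every eigenvector $\bm{x}$ of $\bm{B}+\bm{W}$ for the eigenvalue $\lambda=\lambda_2(\bm{B}+\bm{W})$ has no zero entry, and its vector of signs is $\bm{h}$ or $-\bm{h}$.
\end{lemma}

\begin{proof}
Put $\eta=\one^T\bm{h}/n$. Restricting $\bm{B}$ to the hyperplane orthogonal to $\one$ gives $\lambda_2(\bm{B})\leq\gamma$. In the other direction, $\bm{B}$ exceeds $\gamma(\one\one^T+\bm{h}\bm{h}^T)/n$ by a positive semidefinite matrix, and the latter has eigenvectors $\one\pm\bm{h}$ with eigenvalues $\gamma(1\pm\eta)$. So $\lambda_2(\bm{B})\geq\gamma-\delta$, and
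\begin{equation}
\gamma-2\delta\leq\lambda\leq\gamma+\delta.\label{eq:lambda}
\end{equation}

Normalize $\|\bm{x}\|_\infty=1$. The eigenvalue equation reads
\begin{equation}
\lambda\bm{x}=s\one+t\bm{h}+\bm{W}\bm{x},\qquad
s=\frac{\one^T\bm{x}}{n},\quad t=\frac{\gamma\bm{h}^T\bm{x}}{n},\label{eq:eigen}
\end{equation}
with $|s|,|t|\leq1$. We show that $\bm{W}\bm{x}$ and $s$ are small.

Since $\lambda>\delta\geq\|\bm{W}\|$, solving \eqref{eq:eigen} gives $\bm{x}=\sum_{k\geq0}\lambda^{-k-1}\bm{W}^k(s\one+t\bm{h})$. By \eqref{eq:good}, \eqref{eq:lambda}, and $\delta\leq\gamma/25$,
\begin{equation*}
\|\bm{W}\bm{x}\|_\infty\leq2\sum_{k\geq1}\left(\frac\delta\lambda\right)^k=\frac{2\delta}{\lambda-\delta}\leq\frac{3\delta}{\gamma}\leq\frac{3\gamma}{25}.
\end{equation*}
Averaging the coordinates of \eqref{eq:eigen} gives $(\lambda-1)s=t\eta+\one^T\bm{W}\bm{x}/n$. By \eqref{eq:lambda} we have $1-\lambda\geq(1-\gamma)/2$, so
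\begin{equation*}
|s|\leq\frac{2}{1-\gamma}\left(\delta+\frac{3\delta}{\gamma}\right)\leq\frac{8\delta}{\gamma(1-\gamma)}=\frac{8\gamma}{25}.
\end{equation*}
As $\lambda\geq23\gamma/25$, these two bounds give
\begin{equation*}
\|\lambda\bm{x}-t\bm{h}\|_\infty\leq\frac{11\gamma}{25}<\frac\lambda2 .
\end{equation*}
At a coordinate with $|x_u|=1$, this forces $|t|>\lambda/2$. At every coordinate, $x_u$ is then nonzero and has the sign of $th_u$.
\end{proof}

\subsubsection{Probability of Error}

Take $\delta=\gamma^2(1-\gamma)/25$, which converges to a positive constant. By \eqref{eq:param},
\begin{equation*}
\frac{d\delta^2}{\ell}\longrightarrow\frac{\kappa\, g^4(1-g)^2\ln2}{625}\geq\frac{10^7\ln2}{625}>2^{13},
\end{equation*}
so Lemma~\ref{lem:walk} applies for large $n$. By the two lemmas, for each $\bm{h}$ with $|\one^T\bm{h}|\leq\delta n$, the algorithm fails in the Poisson model with probability at most $2\ell/n^2$.

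Conditioning on $N=m$ restores the original model, and it multiplies this bound by at most $e\sqrt m$. Finally, Chebyshev's inequality gives $\Pr\{|\one^T\bm{h}|>\delta n\}\leq1/(\delta^2n)$. Therefore
\begin{equation*}
\Pe\leq\frac{1}{\delta^2n}+\frac{2e\ell\sqrt m}{n^2}=O(1/n),
\end{equation*}
which proves Theorem~\ref{thm:main}.

\begin{remark}
In \cite{SVV} the eigenvector is computed by a singular value decomposition. This gives the same vector on the event used above. Indeed, by the min-max principle, all eigenvalues of $\bm{B}+\bm{W}$ after the second lie in $[-\delta,\delta]$, whereas $\lambda\geq23\delta$, and the shift $\alpha/d$ in \eqref{eq:split} is at most $2/n$.
\end{remark}

\begin{remark}
The theorem in \cite{SVV} chooses $m=\Theta(n\ln n)$ without specifying the constant. Some lower bound on it is unavoidable, since for $\kappa<1/2$ many sites are missed by all reads with high probability. Our sufficient value is large, and it diverges as $p\to0$ or $p\to1/2$. The argument does not give a sharp threshold of the kind proved in \cite{AFWZ}.
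\end{remark}

\section{Conclusion}

We have given a self-contained proof of both recovery theorems of \cite{SVV}, for a uniform haplotype and reads that cover two uniformly random sites. The necessary conditions follow from a sign symmetry, and the error-free sufficient condition follows from connectivity.

For fixed $0<p<1/2$ and a sufficiently large constant $\kappa$, spectral partitioning recovers every site from $\lceil\kappa n\ln n\rceil$ reads with high probability, with no correction step. The only random matrix estimate required is the count below.

\appendices

\section{Proof of Lemma~\ref{lem:walk}}

Fix a site $u$, a power $1\leq k\leq\ell$, and a vector $\bm{z}$ with $\|\bm{z}\|_\infty\leq1$. Put $q=2\lceil\ell/k\rceil$ and $L=qk$. Then $q$ is even, and $2\ell\leq L\leq4\ell\leq2d$.

Expand $\big((\bm{W}^k\bm{z})_u\big)^q$ as a sum over $q$-tuples of walks of length $k$ that start at $u$ in the complete graph on the sites. Each term is a product of $L$ entries of $\bm{W}$, one for each step, and $q$ entries of $\bm{z}$. List the $L$ steps, one walk after another. Call a step \emph{new} if it arrives at a site that differs from $u$ and from all earlier arrivals. New steps use distinct edges.

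Consider a tuple with $j$ new steps. If some edge is used exactly once, in either direction, then the term has mean zero by independence. Otherwise there are at most $L/2$ distinct edges, so $j\leq L/2$. An edge $\{v,w\}$ used $r\geq2$ times contributes a factor bounded by
\begin{equation*}
d^{-r}\,\E|a_{vw}-\E a_{vw}|^r\leq d^{-r}\,\mathrm{Var}(a_{vw})\leq d^{-r}\min\{1,2d/n\}.
\end{equation*}
The mean of the term is therefore at most $d^{-L}(2d/n)^j$ in absolute value.

For $j\leq L/2$, there are at most $\binom Lj n^jL^{L-j}$ tuples with $j$ new steps. Indeed, once the positions of the new steps are chosen, each new step has at most $n$ possible destinations, and each other step has at most $j+1\leq L$. Since $L\leq2d$, we obtain
\begin{equation*}
\E\Big[\big((\bm{W}^k\bm{z})_u\big)^q\Big]
\leq d^{-L}\sum_{j\leq L/2}\binom Lj(2d)^jL^{L-j}
\leq d^{-L}\,2^L(2dL)^{L/2}
=\left(\frac{8L}{d}\right)^{L/2}
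\leq\left(\frac{\delta}{16}\right)^L .
\end{equation*}
The last step uses $L\leq4\ell$ and $d\geq2^{13}\ell/\delta^2$. Markov's inequality now gives
\begin{equation}
\Pr\big\{|(\bm{W}^k\bm{z})_u|>(\delta/4)^k\big\}\leq4^{-L}\leq16^{-\ell}\leq n^{-4}.\label{eq:tail}
\end{equation}

Apply \eqref{eq:tail} to all $u$, all $k\leq\ell$, and the $n+2$ vectors $\bm{z}$ consisting of $\one$, $\bm{h}$, and the standard basis vectors. With probability at least $1-n\ell(n+2)n^{-4}\geq1-2\ell/n^2$, none of these events occurs. In that case the entrywise bounds in \eqref{eq:good} hold for $k\leq\ell$. Moreover, every entry of $\bm{W}^\ell$ is at most $(\delta/4)^\ell$ in absolute value. Since $\bm{W}$ is symmetric and $n\leq2^\ell$,
\begin{equation*}
\|\bm{W}\|^\ell=\|\bm{W}^\ell\|\leq n(\delta/4)^\ell\leq(\delta/2)^\ell,
\end{equation*}
so $\|\bm{W}\|\leq\delta/2$. Finally, for $k>\ell$ and $\bm{z}\in\{\one,\bm{h}\}$, we have $\|\bm{W}^k\bm{z}\|_\infty\leq\sqrt n\,(\delta/2)^k\leq\delta^k$. This proves \eqref{eq:good}. \hfill$\square$

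\end{document}
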